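# SHARP DIMENSION-FREE RATES FOR THE DUAL VARIABLES IN FORWARD-BACKWARD SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward splitting algorithm is considered for a solvable equation $0\in\mathcal T(z)+h(z)$ in $\mathbb R^n$, where $\mathcal T$ is maximal monotone and $h$ is co-coercive with modulus greater than $\frac12$. The values $h(z^k)$ converge, though not monotonically, to the unique dual solution $\bar v$. If $\mathcal T^{-1}$ and $h^{-1}$ satisfy growth conditions of orders $r$ and $s$, and $\tau=\min\{r,s,1\}$, we prove that
$$|h(z^k)-\bar v|=O\big(k^{-(1+\tau)/4}(1+\tau\log k)\big),\qquad |z^{k+1}-z^k|=O\big(k^{-(2+\tau)/4}\big).$$
The constants do not depend on $n$, and no regularity condition linking the two operators is needed. Without growth conditions the bounds hold with $\tau=0$.

For every $\tau\in[0,1]$, both bounds are attained up to constant factors, the logarithm included, by problems of dimension proportional to $k$. In a fixed dimension $n$, the worst-case exponent for $h(z^k)$ can improve by at most $O(1/n)$.

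**Keywords.** Monotone operator, splitting algorithm, dual variable, growth condition, last iterate, worst-case rate.

## 1. Introduction.

Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Euclidean inner product and norm. Given a multifunction $\mathcal T:\mathbb R^n\rightrightarrows\mathbb R^n$ and a function $h:\mathbb R^n\to\mathbb R^n$, we consider the equation $0\in\mathcal T(z)+h(z)$ under the following hypotheses.

**Assumption 1.1** (blanket assumptions).

(a) *$\mathcal T$ is maximal monotone.*

(b) *For some $\lambda>\frac12$, we have $\langle h(z)-h(z'),z-z'\rangle\ge\lambda|h(z)-h(z')|^2$ for all $z,z'$.*

(c) *The set $\bar Z$ of solutions is nonempty.*

The forward-backward iteration
$$z^{k+1}=(I+\mathcal T)^{-1}(I-h)(z^k),\qquad k=0,1,2,\dots \tag{1.1}$$
then converges to a solution (Gabay [6]). Each step also produces a value of each operator, namely $h(z^k)$ and
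$$w^{k+1}:=z^k-h(z^k)-z^{k+1}\in\mathcal T(z^{k+1}).$$
We call these the *dual variables*. The function $h$ takes a single value $\bar v$ on $\bar Z$, and
$$\bar Z=Z_{\mathcal T}\cap Z_h,\qquad\text{where } Z_{\mathcal T}:=\mathcal T^{-1}(-\bar v),\quad Z_h:=h^{-1}(\bar v)$$
are closed convex sets (see Zhu [15, Section 2]). The dual variables converge to $\bar v$ and $-\bar v$. They are often the quantities of interest. In the decomposition methods of Tseng [14], for instance, (1.1) is applied to a dual problem, and $h(z^k)$ is an affine image of the primal iterate.

Zhu [15] obtained rates for $|z^k-\bar z|$, where $\bar z$ is the limit, from two kinds of hypotheses. The first kind concerns each operator separately and goes back to Luque [10].

**Definition 1.2** (growth conditions). *The growth conditions hold with orders $r,s>0$, moduli $\alpha,\beta>0$ and radius $\delta>0$ if*
$$\operatorname{dist}(Z_{\mathcal T},z)\le\alpha|w+\bar v|^r\quad\text{whenever } w\in\mathcal T(z),\ |w+\bar v|<\delta, \tag{1.2}$$
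$$\operatorname{dist}(Z_h,z)\le\beta|h(z)-\bar v|^s\quad\text{whenever } |h(z)-\bar v|<\delta. \tag{1.3}$$
*We then put $\tau:=\min\{r,s,1\}$. When no growth conditions are assumed, we put $\tau:=0$.*

The second kind is a *regularity condition* on the way $Z_{\mathcal T}$ and $Z_h$ meet. Later work also relies on joint hypotheses. Li and Mordukhovich [9] assume Hölder subregularity of the whole operator in the proximal point algorithm. Borwein, Li and Tam [1] assume error bounds for the individual mappings together with a Hölder regular intersection of their fixed point sets. Some such hypothesis is needed to bound $|z^k-\bar z|$. For example, alternating projections between two lines satisfy (1.2) and (1.3) with $r=s=\alpha=\beta=1$, however small the angle between the lines.

In this paper we ask how fast the dual variables converge, and what the growth conditions contribute when the regularity condition is dropped.

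What is known may be summarized as follows. The steps $|z^{k+1}-z^k|$ are nonincreasing and square summable, hence $O(k^{-1/2})$, and this exponent is optimal in general [3, 5, 7]. The dual errors are also square summable [15, Proposition 2.1], so the *best* of the first $k$ is $O(k^{-1/2})$. If $\mathcal T$ and $h$ are both subdifferentials, the rate for objective values [5] gives the same bound for the $k$th error. For general monotone operators, the squared dual error is at most a constant times the step, which gives only $O(k^{-1/4})$. We know of no earlier result deciding between these two exponents, or improving the second by growth conditions alone.

We show that $k^{-1/4}$ is the true dimension-free rate. The growth conditions improve it to exactly $k^{-(1+\tau)/4}\log k$, and they improve the rate for the steps to exactly $k^{-(2+\tau)/4}$. For $\tau=1$ the two rates are $k^{-1/2}\log k$ and $k^{-3/4}$. Here "exactly" refers to worst-case bounds whose constants do not depend on the dimension.

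Section 2 collects the basic inequalities. Section 3 proves the upper bounds, and Section 4 constructs problems that attain them. Section 5 shows that the slow convergence of the dual variables persists, with almost the same exponent, in a large fixed dimension.

## 2. Basic Inequalities.

Put $\rho:=2\lambda-1$, $\kappa:=1+1/\rho$ and $D:=\operatorname{dist}(\bar Z,z^0)$. Define
$$p^k:=h(z^k)-\bar v,\qquad q^k:=w^{k+1}+\bar v,\qquad e^k:=(\sqrt\rho\,p^k,\,q^k)\in\mathbb R^{2n}.$$
The step $u^k:=z^k-z^{k+1}$ equals $p^k+q^k$. By the Cauchy–Schwarz inequality,
$$|u^k|^2\le\kappa|e^k|^2,\qquad |u^i-u^j|^2\le\kappa|e^i-e^j|^2. \tag{2.1}$$
In Sections 2 and 3, $C$ denotes constants depending only on $\lambda$, $D$ and the numbers $r,s,\alpha,\beta,\delta$.

The next proposition extends [15, Proposition 2.1] to reference points that need not be solutions.

**Proposition 2.1** (comparison inequalities). *For all $i,j,k\ge0$ and all $x\in\mathbb R^n$,*
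$$|z^{i+1}-z^{j+1}|^2+|e^i-e^j|^2\le|z^i-z^j|^2, \tag{2.2}$$
$$|z^{k+1}-x|^2+|e^k|^2\le|z^k-x|^2+2|p^k|\operatorname{dist}(Z_h,x)+2|q^k|\operatorname{dist}(Z_{\mathcal T},x). \tag{2.3}$$

*Proof.* Let $y^k:=z^k-p^k=z^{k+1}+q^k$. The monotonicity of $\mathcal T$ and the co-coercivity of $h$ give
$$|z^{i+1}-z^{j+1}|^2+|q^i-q^j|^2\le|y^i-y^j|^2\le|z^i-z^j|^2-\rho|p^i-p^j|^2,$$
which is (2.2). Applying the same two properties with the points of $Z_h$ and $Z_{\mathcal T}$ nearest to $x$, we get
$$\langle p^k,z^k-x\rangle\ge\lambda|p^k|^2-|p^k|\operatorname{dist}(Z_h,x),\qquad \langle q^k,z^{k+1}-x\rangle\ge-|q^k|\operatorname{dist}(Z_{\mathcal T},x).$$
Expanding $|y^k-x|^2$ with each of the two expressions for $y^k$ now yields (2.3). □

Taking for $x$ the solution nearest to $z^0$, we see that all iterates lie within distance $D$ of that solution, and that
$$\sum_{k\ge0}|e^k|^2\le D^2. \tag{2.4}$$
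By (2.2), $|z^{k+l}-z^k|$ is nonincreasing in $k$ for every $l$. The case $l=1$, together with (2.1) and (2.4), gives for $k\geq 1$
$$|u^k|\le\sqrt\kappa\,Dk^{-1/2},\qquad |z^{k+l}-z^k|\le\min\{\sqrt\kappa\,D\,lk^{-1/2},\,2D\}. \tag{2.5}$$

**Proposition 2.2** (distances to the two sets). *For all $k\ge0$, with the convention $0^0=1$,*
$$d_k:=\operatorname{dist}(Z_h,z^k)+\operatorname{dist}(Z_{\mathcal T},z^k)\le C|e^k|^\tau. \tag{2.6}$$

*Proof.* Both distances are at most $D$, which settles the case $\tau=0$. Let $\tau>0$. Distinguishing the cases $|p^k|<\delta$ and $|p^k|\ge\delta$, we obtain
$$\operatorname{dist}(Z_h,z^k)\le\max\{\beta\delta^{s-\tau},D\delta^{-\tau}\}\,|p^k|^\tau.$$
In the same way, $\operatorname{dist}(Z_{\mathcal T},z^{k+1})\le C|q^k|^\tau$. Finally, $|z^k-z^{k+1}|\le\sqrt\kappa\,D^{1-\tau}|e^k|^\tau$ by (2.1) and (2.4). □

## 3. Rates of Convergence without the Regularity Condition.

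The dual errors need not decrease, but the displacements $|z^{k+l}-z^k|$ do. We first bound the displacements for every $l$, and then recover $e^k$ from them. The first lemma uses an earlier iterate as the reference point, a device familiar from the analysis of subgradient methods by Shamir and Zhang [13]. The second uses the dyadic averaging that proves embedding theorems for Besov spaces.

**Lemma 3.1.** *For all $k,l\ge1$,*
$$|z^{k+l}-z^k|^2\le C\,l\,k^{-(1+\tau)/2}. \tag{3.1}$$

*Proof.* Take $x=z^j$ in (2.3) and sum over the $l$ steps starting at $z^j$. By (2.6),
$$|z^{j+l}-z^j|^2\le C|e^j|^\tau\sum_{i=0}^{l-1}|e^{j+i}|.$$
For $j<k$ the left side is at least $|z^{k+l}-z^k|^2$. Summing over these $j$ and using Hölder's inequality and (2.4), we get
$$k|z^{k+l}-z^k|^2\le C\sum_{i=0}^{l-1}\Big(\sum_{j<k}|e^j|^{2\tau}\Big)^{1/2}\Big(\sum_{j<k}|e^{j+i}|^2\Big)^{1/2}\le C\,l\,k^{(1-\tau)/2}D^{1+\tau}.$$
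Division by $k$ gives (3.1). □

**Lemma 3.2.** *For all $k\ge0$,*
$$|e^k|\le\frac12\sum_{l=1,2,4,8,\dots}\frac{|z^{k+l}-z^k|}{\sqrt l}. \tag{3.2}$$

*Proof.* Let $m_l:=l^{-1}\sum_{i=k}^{k+l-1}e^i$. Then $m_1=e^k$, and $|m_l|\le D/\sqrt l\to0$ by (2.4). Summing (2.2) with $j=i+l$ gives
$$\sum_{i\ge k}|e^i-e^{i+l}|^2\le|z^{k+l}-z^k|^2.$$
Hence
$$|m_l-m_{2l}|=\frac1{2l}\Big|\sum_{i=k}^{k+l-1}(e^i-e^{i+l})\Big|\le\frac{|z^{k+l}-z^k|}{2\sqrt l}.$$
Adding these inequalities over the powers of 2 proves (3.2). □

**Theorem 3.3** (rate for the dual variables). *Under Assumption 1.1, with $\tau$ as in Definition 1.2, we have for all $k\ge1$*
$$|h(z^k)-\bar v|+|w^{k+1}+\bar v|\le C\,k^{-(1+\tau)/4}(1+\tau\log k). \tag{3.3}$$

*Proof.* By (2.5) and (3.1), the term of (3.2) with index $l$ is at most
$$C\min\{(l/k)^{1/2},\ k^{-(1+\tau)/4},\ l^{-1/2}\}.$$
Use the first bound for $l\le k^{(1-\tau)/2}$ and the third for $l\ge k^{(1+\tau)/2}$. Each of these ranges contributes a geometric series with sum at most $Ck^{-(1+\tau)/4}$. At most $1+\tau\log_2k$ powers of 2 lie between the two ranges, and for them we use the second bound. □

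**Theorem 3.4** (rate for the steps). *Under the same hypotheses, for all $k\ge1$,*
$$|z^{k+1}-z^k|\le C\,k^{-(2+\tau)/4}. \tag{3.4}$$

*Proof.* Let $a_j:=|u^j|^2$. By (2.1) and (2.2), $|u^j-u^{j+1}|^2\le\kappa(a_j-a_{j+1})$. Therefore
$$|u^j-u^{j+i}|^2\le\kappa l\,(a_j-a_{j+l})\qquad\text{for }0\le i<l.$$
The mean of $u^j,\dots,u^{j+l-1}$ is $(z^j-z^{j+l})/l$. For $j\ge k$, Lemma 3.1 bounds its squared norm by $B:=Ck^{-(1+\tau)/2}/l$. Thus $a_j\le2B+2\kappa l(a_j-a_{j+l})$, that is,
$$a_{j+l}-2B\le\Big(1-\frac1{2\kappa l}\Big)(a_j-2B). \tag{3.5}$$

Suppose $k\ge8\kappa$, and choose $l=\lfloor\sqrt{k/(8\kappa)}\rfloor$. Apply (3.5) $\lfloor k/l\rfloor$ times, starting from $j=k$. Since $\lfloor k/l\rfloor/(2\kappa l)\ge k/(4\kappa l^2)\ge2$ and $\{a_j\}$ is nonincreasing, we obtain
$$a_{2k}\le\tfrac14a_k+Ck^{-1-\tau/2}.$$
After enlarging $C$, this holds for all $k\ge1$. Because $2^{1+\tau/2}<4$, it follows that $k^{1+\tau/2}a_k\le C$ when $k$ is a power of 2. Monotonicity extends the bound to all $k$. □

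**Corollary 3.5** (special case of linear growth). *If Assumption 1.1 holds and the growth conditions hold with $r=s=1$, then for all $k\geq1$*
$$\operatorname{dist}(Z_{\mathcal T},z^k)+\operatorname{dist}(Z_h,z^k)\le C\,\frac{1+\log k}{\sqrt k},\qquad |z^{k+1}-z^k|\le Ck^{-3/4}.$$

*Proof.* Combine Proposition 2.2 with Theorems 3.3 and 3.4. □

By Robinson's theorem [11], the corollary applies when $\mathcal T$ and $h$ are polyhedral. Convergence is then eventually linear [15, Corollary 3.6], but the linear factor tends to 1 as the angle between $Z_{\mathcal T}$ and $Z_h$ closes. The bounds above do not involve this angle.

The proofs so far are valid in any real Hilbert space.

## 4. Sharpness of the Rates.

We may restrict attention to $s\le1$. Indeed, $|h(z)-\bar v|\le\lambda^{-1}\operatorname{dist}(Z_h,z)$, so (1.3) with $s>1$ fails just outside $Z_h$ unless $h$ is constant.

As in performance estimation [12], we prescribe finitely many values of an operator and then extend it. The difficulty is that the growth condition must hold at all points of the extension. The following lemma arranges this with three extra coordinates.

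**Lemma 4.1.** *Let $\tau\in[0,1]$ and $A\ge0$. Let $x^0,\dots,x^N\in\mathbb R^{n-3}$ with $|x^0|\le1$, and put $g^k:=x^{k-1}-x^k$. Suppose that $b_1,\dots,b_N>0$ and that, for all $1\le i,j\le N$,*
$$\langle g^i-g^j,x^i-x^j\rangle\ge3(b_i-b_j)^2, \tag{4.1}$$
$$\langle g^i,x^i\rangle\ge3b_i^2, \tag{4.2}$$
$$\langle g^i,x^j\rangle\le A\,b_ib_j^\tau. \tag{4.3}$$
*Then there is a maximal monotone operator $M$ on $\mathbb R^n$ such that $0\in M(0)$,*
$$(I+M)^{-1}(x^{k-1},0,0,0)=(x^k,b_k,b_k,b_k),\qquad k=1,\dots,N, \tag{4.4}$$
*and, if $\tau>0$,*
$$\operatorname{dist}(M^{-1}(0),z)\le(A+2)|w|^\tau\quad\text{whenever } w\in M(z). \tag{4.5}$$

*Proof.* By (4.2), $|x^{k-1}|^2\ge|x^k|^2+6b_k^2$, so $b_k\le1$. In $\mathbb R^{n-1}$ define
$$\xi^k:=(x^k,b_k,b_k),\qquad \omega^k:=(g^k,-b_k,-2b_k),\qquad \zeta^k:=(x^k,Ab_k^\tau,0).$$
Conditions (4.1)–(4.3) say that
$$\langle\omega^i-\omega^j,\xi^i-\xi^j\rangle\ge0,\qquad \langle\omega^i,\xi^i\rangle\ge0\ge\langle\omega^i,\zeta^j\rangle.$$
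Hence the pairs $(\xi^k,\omega^k)$, $(\zeta^k,0)$ and $(0,0)$ form a monotone set.

Every monotone operator has a maximal monotone extension whose domain lies in the closed convex hull of the original domain [2, Chapter II]. Let $M_0$ be such an extension of our set, and let $\nu$ be the last coordinate vector of $\mathbb R^{n-1}$. Define
$$M(\xi,t):=\big(M_0(\xi)+t\nu\big)\times\big(-\langle\nu,\xi\rangle+N_{\mathbb R_+}(t)\big),$$
where $N_{\mathbb R_+}$ is the normal cone mapping of $\mathbb R_+$. This is the sum of $M_0\times N_{\mathbb R_+}$ and a skew linear map, so it is maximal monotone. We have $0\in M(0)$ and $(g^k,-b_k,-b_k,-b_k)\in M(\xi^k,b_k)$, which proves (4.4).

Now let $\tau>0$ and $w\in M(\xi,t)$. Then $t\ge0$ and
$$\xi=\sum\mu_k\xi^k+\sum\mu_k'\zeta^k,$$
with nonnegative weights of total at most 1. The last coordinate of $w$ is at most $-\langle\nu,\xi\rangle$, so
$$|w|\ge\langle\nu,\xi\rangle=\sum\mu_kb_k.$$
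The point $\zeta:=\sum(\mu_k+\mu_k')\zeta^k$ lies in the convex set $M_0^{-1}(0)$. The functional $\langle\nu,\cdot\rangle$ vanishes at $\zeta$ and is nonnegative on the domain of $M_0$. Thus the pair $(\zeta,-t\nu)$ is monotonically related to the graph of $M_0$, and by maximality it belongs to that graph. It follows that $0\in M(\zeta,t)$. Finally, by concavity,
$$|\xi-\zeta|\le\sum\mu_k|\xi^k-\zeta^k|\le(A+2)\sum\mu_kb_k^\tau\le(A+2)|w|^\tau.$$
This proves (4.5). □

Multiplying all $x^k$ and $b_k$ by a common factor in $(0,1]$ preserves (4.1)–(4.3). The condition $|x^0|\le1$ can therefore be met by scaling.

Let $V:=\mathbb R^{n-3}\times\{0\}$, let $\Pi$ be the projection onto $V$, and let $z^0:=(x^0,0,0,0)$. The operator $M$ gives rise to two problems.

**(I)** Take $\mathcal T=M$ and $h=I-\Pi$. Then $z^k=(x^k,b_k,b_k,b_k)$ and $|h(z^k)|\ge b_k$ for $1\le k\le N$. Here $\operatorname{dist}(Z_h,z)=|h(z)|$ for all $z$.

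**(II)** Take $\mathcal T=N_V$ and $h=I-(I+M)^{-1}$. Then $z^k=(x^k,0,0,0)$ and $|h(z^{k-1})|\ge b_k$ for $1\le k\le N$. Here $Z_{\mathcal T}=V$ is the whole domain of $\mathcal T$, and $Z_h=M^{-1}(0)$. Since $h(z)\in M(z-h(z))$, inequality (4.5) gives, for $\tau>0$,
$$\operatorname{dist}(Z_h,z)\le|h(z)|+(A+2)|h(z)|^\tau.$$

In both problems $\lambda=1$, $0\in\bar Z$, $\bar v=0$, $D\le1$ and $|z^{k-1}-z^k|\ge|g^k|$. Given $r>0$ and $s\in(0,1]$, put $\tau=\min\{r,s\}$, and use (I) if $r\le s$ and (II) otherwise. The growth conditions then hold with orders $r,s$, moduli $\alpha=\beta=A+3$ and radius $\delta=1$.

It remains to choose the sequence. We iterate the average of the identity and a shift, an operator used for lower bounds in $\ell^1$ by Cominetti, Soto and Vaisman [4]. The starting vector is a sum of tent functions of dyadic widths. Its height equals the number of tents, but the correlations that enter (4.3) stay bounded. For an integer $L\ge1$, let
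$$\phi_L(t):=\max\{1-|t|/L,\,0\},\qquad t\in\mathbb Z.$$

**Lemma 4.2.** *Let $\mathcal L=\{L_0,2L_0,\dots,2^aL_0\}$, where $L_0\ge1$ and $a\ge0$ are integers, and let $\phi=\sum_{L\in\mathcal L}\phi_L$. Then*
$$\Big|\sum_{t\in\mathbb Z}\phi(t+l)\big(\phi(t)-\phi(t-1)\big)\Big|\le64\qquad\text{for all } l\in\mathbb Z. \tag{4.6}$$

*Proof.* For $L,L'\in\mathcal L$, the function $R(l):=\sum_t\phi_L(t+l)\phi_{L'}(t)$ is even in $l$ and symmetric in $L,L'$. The pair $(L,L')$ contributes $\gamma(l):=R(l)-R(l+1)$ to the sum in (4.6).

Suppose $L\le L'$, and put $\sigma:=|2l+1|$. The function $\phi_L$ has sum $L$ and total variation 2, and the increments of $\phi_{L'}$ are at most $1/L'$ in absolute value. Hence
$$|\gamma(l)|\le L/L',\qquad |\gamma(l)-\gamma(l-1)|\le2/L'.$$
Since $\gamma(-1-l)=-\gamma(l)$, the second inequality gives $|\gamma(l)|\le\sigma/L'$. Thus $|\gamma(l)|\le\sqrt{L\sigma}/L'$. Moreover, $\gamma(l)=0$ if $\sigma\ge4L'$. Using $\sum_{i\ge0}2^{-i/2}<4$ twice, we bound the left side of (4.6) by
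$$2\sum_{L'>\sigma/4}\ \sum_{L\le L'}\frac{\sqrt{L\sigma}}{L'}\le8\sum_{L'>\sigma/4}\sqrt{\sigma/L'}\le64. \qquad\square$$

**Theorem 4.3** (both rates are attained). *There is an absolute constant $c>0$ with the following property. Let $r>0$, $0<s\le1$, $\tau=\min\{r,s\}$, and let $K\ge1$ be an integer. Then some problem in $\mathbb R^{6K+4}$ satisfies Assumption 1.1 with $\lambda=1$, satisfies the growth conditions of orders $r,s$ with $\alpha=\beta=603$ and $\delta=1$, and has a starting point with $D\le1$ for which*
$$|h(z^K)-\bar v|\ge c\,K^{-(1+\tau)/4}(1+\tau\log K),\qquad |z^{K+1}-z^K|\ge c\,K^{-(2+\tau)/4}. \tag{4.7}$$
*The same holds with $\tau=0$ if the growth conditions are omitted.*

*Proof.* Put $\eta:=K^{-1/2}$ and $\varepsilon:=K^{-(1+\tau)/4}$. Define $\phi$ as in Lemma 4.2, with
$$L_0=\lceil4\sqrt K\,\rceil,\qquad a=\lfloor\tfrac\tau2\log_2K\rfloor.$$
The largest width is at most $5/\varepsilon^2\le5K$. Hence the $\ell^2$ norm of $\phi$ is at most $\sum_{L\in\mathcal L}\sqrt L\le9/\varepsilon$. The increments of $\phi$ are at most 1 in absolute value. Define functions on $\mathbb Z$ by
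$$f_0(t):=\phi(t-\lfloor K/2\rfloor),\qquad f_k(t):=\tfrac12\big(f_{k-1}(t)+f_{k-1}(t+1)\big).$$
Each $f_k$ is a convex combination of translates of $\phi$ and vanishes for $t\ge6K$. By induction, $f_k(t)$ is a nonincreasing function of $|t-c_k|$, where $c_k:=\lfloor K/2\rfloor-k/2$. The same is true of the contribution of each single tent to $f_k$.

For $k\le N:=K+1$, let
$$x^k:=\big(3-k/K,\ \varepsilon f_k(0),\dots,\varepsilon f_k(6K-1)\big),\qquad b_k:=\tfrac14\big(\eta+\varepsilon f_{k-1}(0)\big).$$
Then $|x^0|\le10$ and $b_k\le3$, and the first coordinate of $x^k$ lies in $[1,3]$.

We verify (4.1)–(4.3). Every finitely supported $f$ satisfies
$$\sum_{t\ge0}\frac{f(t)-f(t+1)}2\cdot\frac{f(t)+f(t+1)}2=\frac{f(0)^2}4.$$
Applying this to $f_{i-1}-f_{j-1}$ and to $f_{i-1}$, we obtain
$$\langle g^i-g^j,x^i-x^j\rangle=4(b_i-b_j)^2,\qquad \langle g^i,x^i\rangle\ge\eta^2+\tfrac14\varepsilon^2f_{i-1}(0)^2\ge\tfrac{16}5b_i^2.$$
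This gives (4.1) and (4.2).

Summation by parts gives
$$\langle g^i,x^j\rangle\le3\eta^2+\frac{\varepsilon^2}2\Big(f_{i-1}(0)f_j(0)+\sum_{t\ge1}f_{i-1}(t)\big(f_j(t)-f_j(t-1)\big)\Big).$$
If $c_j\le0$, every term of the last sum is nonpositive. If $c_j>0$, the corresponding terms with $t\le0$ are nonnegative, so the sum is at most the sum over all of $\mathbb Z$. The latter is a convex combination of the sums in (4.6). In either case the sum is at most 64. Since $f_j(0)\le f_{j-1}(0)+1$ and $\eta\le\varepsilon$, it follows that
$$\langle g^i,x^j\rangle\le35\varepsilon^2+2b_i(4b_j+\varepsilon).$$
Now
$$\varepsilon^2=\eta\cdot\eta^\tau\le16b_ib_j^\tau,\qquad b_j\le3b_j^\tau,\qquad \varepsilon\le\eta^\tau\le4b_j^\tau.$$
Hence (4.3) holds with $A=600$.

We turn to the lower bounds. Let $Y_k+\lfloor K/2\rfloor$ be a binomial random variable with parameters $k$ and $\frac12$, so that $f_k(t)=\mathbb E\,\phi(t+Y_k)$. For $k=K-1$ and $k=K$ we have
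$$\mathbb E|Y_k|\le\tfrac12\sqrt k+\tfrac12\le L_0/4.$$
Each tent therefore contributes at least $\frac34$ to $f_k(0)$, and
$$\min\{b_K,b_{K+1}\}\ge\tfrac3{16}(a+1)\varepsilon\ge\tfrac3{64}\,\varepsilon\,(1+\tau\log K).$$
The narrowest tent contributes at most $\frac14$ to $f_K(L_0)$. Since $c_K\le0$, no tent contributes more to $f_K(L_0)$ than to $f_K(0)$. Thus $f_K(0)-f_K(L_0)\ge\frac12$, and the Cauchy–Schwarz inequality gives
$$|g^{K+1}|\ge\frac{\varepsilon}{4\sqrt{L_0}}\ge\tfrac19\,\varepsilon K^{-1/4}.$$

Divide all $x^k$ and $b_k$ by 10, apply Lemma 4.1, and form problem (I) or (II). This proves (4.7). □

For $r=s=1$ the example is of type (I), where $\operatorname{dist}(Z_h,z^K)=|h(z^K)|$. Both bounds of Corollary 3.5 are therefore sharp, even when $h$ is the gradient of a convex quadratic function.

In infinite dimensions, one problem can serve for infinitely many $K$.

**Corollary 4.4** (a single problem in Hilbert space). *Let $r,s,\tau$ be as in Theorem 4.3, and let $\theta_K\to0$. There is a problem in $\ell^2$ satisfying the same hypotheses for which (4.7) holds, with $\theta_K$ in place of $c$, for infinitely many $K$.*

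*Proof.* Choose $K_1<K_2<\cdots$ with $\theta_{K_j}\le2^{-j}c$. Take the operator $M$ constructed for $K_j$, replace it by $M_j(z):=2^{-j}M(2^jz)$, and multiply its starting point by $2^{-j}$. Since $0\in M_j(0)$, the direct sum of the $M_j$ is maximal monotone. It satisfies (4.5), because Hölder's inequality gives
$$\sum_{j\geq1}4^{-j(1-\tau)}|w_j|^{2\tau}\le\Big(\sum_{j\geq1}|w_j|^2\Big)^\tau.$$
Form problem (I) or (II) from this direct sum and the direct sum of the subspaces $V$. The iteration acts on each summand separately, and the $j$th summand gives the required bounds at $K_j$. □

## 5. Rates in a Fixed Dimension.

The dimension in Theorem 4.3 grows with $K$. One might therefore hope to recover the exponent $\frac12$ for the dual variables by letting the constants depend on $n$. We show that this fails for every $\tau<1$ once $n\ge10$. The example consists of rotations at widely separated speeds. Their phases align shortly before step $K$, and the trajectory then enters a half-space that it has not visited before.

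**Theorem 5.1** (lower bound in a fixed dimension). *Let $n\ge6$ be even, and let $r,s,\tau$ be as in Theorem 4.3, the case $\tau=0$ included. For every $K\ge1$ there is a problem in $\mathbb R^n$ with $\lambda=\delta=1$, $D\le1$ and moduli $\alpha,\beta$ depending only on $n$, such that*
$$|h(z^K)-\bar v|\ge c_nK^{-\gamma},\qquad \gamma=\frac{1+\tau}4+\frac{3(1-\tau)}{2(n-2)}, \tag{5.1}$$
*where $c_n>0$ depends only on $n$.*

*Proof.* Write $n=2m+4$, and put
$$\eta:=K^{-1/2},\quad \omega:=\eta^{1+\tau},\quad S:=(\omega K)^{-1/(m+1)},\quad \mu:=(8m)^{-1/2},\quad d:=\tfrac14\mu^2S^2.$$
Then $1/K\le\omega\le S\le1$. Let $\theta_a:=\mu\omega S^{a-1}$ for $a=1,\dots,m$.

Identify $\mathbb R^{n-3}$ with $\mathbb R\times\mathbb C^m$, with coordinates $x_0,x_1,\dots,x_m$. Let $J$ be the skew map that annihilates the real coordinate and multiplies $x_a$ by $\mathrm i\tan\theta_a$. Let $g:=(1/K,0,\dots,0)$. The points
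$$\hat x^{K-t}:=\big(1+t/K,\ (1+\mathrm i\tan\theta_1)^t,\dots,(1+\mathrm i\tan\theta_m)^t\big),\qquad 0\le t\le K,$$
satisfy $\hat x^{k-1}=\hat x^k+J\hat x^k+g$.

Define $\nu$ by $\langle\nu,x\rangle=\sum_{a\geq1}\operatorname{Re}x_a-\frac12x_0$. Since
$$(\cos\theta_a)^{-t}\le\exp(\theta_a^2t)\le1+2\mu^2t/K,$$
we have
$$\langle\nu,\hat x^K-\hat x^{K-t}\rangle\ge\sum_{a=1}^m\big(1-\cos(\theta_at)\big)+\frac t{4K}\ge0. \tag{5.2}$$
We claim that the middle expression is at least $d$ when $t\ge S/\omega$. This is clear if $t\ge S^2K$. Otherwise $S\le\omega t<S^{1-m}$, so some $a$ satisfies $S\le\omega tS^{a-1}\le1$. For this $a$ we have $\mu S\le\theta_at\le\mu$, and hence $1-\cos(\theta_at)\ge d$.

Let
$$\psi(x):=\max\{\langle\nu,x\rangle-(m-\tfrac12-d),\,0\}.$$
Then $\psi(\hat x^K)=d$. By (5.2) and the claim, $\psi(\hat x^k)\le d$ for all $k$, and $\psi(\hat x^k)\ne0$ for at most $l:=\lceil S/\omega\rceil$ indices. Put $\chi:=1/(2l|\nu|^2)$, and define the continuous monotone mapping
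$$\Phi(x):=Jx+g+\chi\psi(x)\nu.$$
Let $x^0:=\hat x^0$ and $x^k:=(I+\Phi)^{-1}(x^{k-1})$ for $k\le K$. We have $(I+\Phi)(\hat x^k)=\hat x^{k-1}+\chi\psi(\hat x^k)\nu$, and the resolvent is nonexpansive. Therefore
$$|x^k-\hat x^k|\le l\chi d|\nu|=\frac d{2|\nu|}.$$
In particular $\psi(x^K)\ge d/2$, while $\psi(x^k)\le2d$ and $x_0^k\ge\frac12$ for all $k$. The norms $|x^k|$ are bounded in terms of $n$.

Now $g^k=\Phi(x^k)$. Put $b_k:=\frac13\big(\eta+\sqrt\chi\,\psi(x^k)\big)$. Since $J$ is skew and $m-\frac12-d>0$,
$$\langle g^i-g^j,x^i-x^j\rangle\ge\chi\big(\psi(x^i)-\psi(x^j)\big)^2=9(b_i-b_j)^2,$$
$$\langle g^i,x^i\rangle\ge\tfrac12\eta^2+\chi\psi(x^i)^2\ge3b_i^2.$$
Each of the three terms of $\Phi(x^i)$ is bounded by $\omega$ times a constant depending only on $n$. As $\omega=\eta\cdot\eta^\tau\le9b_ib_j^\tau$, condition (4.3) holds with $A$ depending only on $n$. Finally, $l\le2S/\omega$ gives
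$$b_K\ge\tfrac16\sqrt\chi\,d\ge c_n\,\omega^{1/2}S^{3/2}=c_nK^{-\gamma}.$$

Scale the sequence and apply Lemma 4.1 with $N=K$. Problem (I) then satisfies (5.1). For problem (II), carry out the construction with $K+1$ in place of $K$. □

Odd dimensions are covered by adding a zero coordinate to the vectors $x^k$. For $\tau=0$, a correction of order $1/n$ in the exponent does occur.

**Proposition 5.2** (upper bound in a fixed dimension). *Under Assumption 1.1, for all $k\ge1$,*
$$|e^k|\le(1+5\kappa^{1/4})\,D\,k^{-\frac14-\frac1{4(n+1)}}.$$

*Proof.* Let $S:=3k^{-1/(2(n+1))}\le 3$. The iterates lie in a ball of radius $D$, which can be covered by at most $(3/S)^n$ balls of radius $SD$. One of these contains $z^j$ for at least $(S/3)^nk$ indices $j\le k$. Subtracting the smallest of these indices from each of them, and using the monotonicity of displacements, we find at least $(S/3)^nk$ integers $l\ge0$ with $|z^{k+l}-z^k|\le2SD$.

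By (2.4), one of these integers satisfies $|e^{k+l}|^2\le(3/S)^nD^2/k$. For this $l$, (2.2) and (2.5) give
$$|e^k-e^{k+l}|^2\le2|z^k-z^{k+l}|\,|u^k-u^{k+l}|\le8\sqrt\kappa\,SD^2k^{-1/2}.$$
The triangle inequality and the choice of $S$ complete the proof. □

Thus, without growth conditions, the worst-case exponent of the dual variables in $\mathbb R^n$, $n\geq6$, lies between
$$\frac14+\frac1{4(n+1)}\qquad\text{and}\qquad\frac14+\frac3{2(n-3)}.$$
We have not determined its exact value, nor whether the logarithm in Corollary 3.5 is needed when $n$ is fixed. The examples of this section also depend on $K$. They limit bounds that are uniform over a class of problems, and they leave open how slow a single problem in $\mathbb R^n$ can be asymptotically.
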